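\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheoremstyle{assumption}{}{}{\itshape}{}{\bfseries}{}{ }%
  {(\thmname{#1}\thmnumber{#2})}
\theoremstyle{assumption}
\newtheorem{assumption}{A}

\newcommand{\E}{\mathbb{E}_{P_0}}
\newcommand{\Q}{\bar{Q}}
\newcommand{\os}{\theta_n^{(\mathrm{OS})}}
\newcommand{\tml}{\theta_n^{(\mathrm{TML})}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Asymptotic Linearity for Estimators of\\
  Treatment Effect Modifier Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Treatment effect modifier variable importance parameters summarize how the
  effect of a treatment varies with each pre-treatment covariate. Inference
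  about them rests on a theorem of Boileau, Leng, Hejazi, van der Laan and
  Dudoit, which states that their one-step, estimating equation and targeted
  maximum likelihood estimators are asymptotically linear. We prove this
  theorem, on the absolute and relative scales at once, from one inequality for
  inverse probability weights and one subtraction. The same inequality controls
  the targeting step. On the absolute scale, the correction made by logistic
  targeting is exactly a multiple of the one-step correction, and the multiple
  is close to one, so no convergence theory for the updated fit is needed. For
  right-censored outcomes, the argument yields a necessary and sufficient
  condition for asymptotic linearity. An example shows that the rates
  originally assumed in that setting do not imply this condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

A therapy rarely benefits all patients equally, and the covariates that explain
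the differences are called treatment effect modifiers (TEMs). When candidates
number in the hundreds, it is natural to screen them one at a time.
\citet{boileau2023a}, extending \citet{boileau2023b}, do so with TEM variable
importance parameters (TEM-VIPs), the slopes obtained by projecting a
conditional treatment effect on single covariates.

Their main result, Theorem~2, asserts that the one-step, estimating equation and
targeted maximum likelihood (TML) estimators of the absolute TEM-VIP are
asymptotically linear under a Donsker condition and a product rate condition.
Their Theorem~3 is its counterpart on the relative scale, and their Theorems~5
and~6 concern censored outcomes.\footnote{Numbering and comments refer to the
  arXiv version. We have not compared it with the journal version.} Each proof
starts from a von Mises expansion and bounds its remainder by a separate
calculation.

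Shorter routes to the one-step estimator are known. It is a least squares slope
for the augmented inverse probability weighted outcome of \citet{robins1994},
and such regressions are studied by \citet{semenova2021} and
\citet{kennedy2023}. Viewing the weight as a Riesz representer exhibits the bias
as a product of two errors \citep{chernozhukov2022,balkus2026}. We borrow both
ideas.

The TML estimator \citep{vdl2006,gruber2010} takes more work, because it
replaces the initial outcome regression by a tilted one. Commonly, the
hypotheses are simply imposed on the tilted fit \citep[see, for
example,][]{karim2026}. To start from the initial fit, one proves that tilting
preserves the rate of convergence \citep[Appendix~A]{vdl2017}, verifies the
other hypotheses for the tilted fit, and then applies the expansion.
\citet{liu2026} give a complete analysis from the initial fit in the harder
setting of propensity-weighted effects, using a differential equation and
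$n^{-1/4}$ rates for every nuisance estimator.

Our proof uses one fact for both estimators. Replacing a contrast between
treatment arms by an inverse probability weighted value changes its mean by at
most a multiple of the propensity score error. Applied to the error of the
outcome regression, this bounds the bias of the one-step estimator. Applied to
the \emph{difference quotient of the tilt}, it shows that the one-step and TML
estimators make nearly the same correction to the plug-in estimator. The tilted
fit is never compared with the truth. That the two corrections are proportional
is evident for a linear fluctuation, whose coefficient has a closed form
\citep[see][]{chernozhukov2022}. To our knowledge, the exact version for the
logistic tilt, and its use in place of rate preservation, are new. This is the
main saving. For the one-step estimator alone, our argument is a compressed form
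of the known one.

Section~\ref{sec:cont} states the results for continuous and binary outcomes and
matches their hypotheses with the original ones. Section~\ref{sec:tte} treats
censored outcomes, where the original statements need correcting.
Section~\ref{sec:discussion} reviews the scope of the argument. All proofs are
in the Appendix.

\section{Continuous Outcomes}\label{sec:cont}

\subsection{Problem Setting}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where
$W=(W_1,\ldots,W_p)$ contains the covariates, $A\in\{0,1\}$ is the treatment and
$Y$ is an integrable outcome, possibly binary. The empirical distribution is
$P_n$. We write $Pf=\int f\,dP$, with any estimated functions held fixed, and
$\norm{\cdot}$ for the $L_2(P_0)$ norm. A function $f(a,w)$ written without
arguments is evaluated at $(A,W)$, and
\begin{equation*}
  \nabla f \equiv f(1,W)-f(0,W).
\end{equation*}
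The nuisance parameters are $\Q_0=\E[Y\mid A,W]$ and $g_0=P_0(A=1\mid W)$. A
\emph{fit} is a pair of estimators $(\Q_n,g_n)$ with $0<g_n<1$. Its errors are
\begin{equation*}
  q_n\equiv\norm{\Q_n-\Q_0},\qquad \gamma_n\equiv\norm{g_n-g_0}.
\end{equation*}
Throughout, $K$ and $\eta$ are positive constants. Conditions on estimated
functions need only hold with probability tending to one.

\subsection{Absolute and Relative Variable Importance Parameters}

Fix $j$, and put $s_0=P_0W_j^2$ and $s_n=P_nW_j^2$. Let the link $\phi$ be the
identity or the logarithm. The parameter and its plug-in estimator are
\begin{equation}\label{eq:param}
  \theta_0\equiv\frac{P_0[W_j\nabla\phi(\Q_0)]}{s_0},\qquad
  \theta_n\equiv\frac{P_n[W_j\nabla\phi(\Q_n)]}{s_n}.
\end{equation}
The identity link gives the absolute TEM-VIP $\Psi_j(P_0)$ of
\citet{boileau2023a}, and the log link gives their relative TEM-VIP
$\Gamma_j(P_0)$. Centering of $W_j$ and the absence of unmeasured confounding
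give $\theta_0$ its causal meaning, but play no part in the proofs.

\subsection{Inference}

\paragraph{Preliminaries}
Besides the central limit theorem, we use two textbook properties of Donsker
classes. Theorem~\ref{thm:main} needs only the first.
\begin{enumerate}
  \item[(F1)] If random functions $f_n$ belong to a $P_0$-Donsker class and
        $\norm{f_n-f_0}=o_P(1)$ for some $f_0\in L_2(P_0)$, then
        $(P_n-P_0)(f_n-f_0)=o_P(n^{-1/2})$ \citep[Lemma~19.24]{vdv1998}.
  \item[(F2)] If $\mathcal F_1,\ldots,\mathcal F_k$ are uniformly bounded
        Donsker classes and $L$ is Lipschitz on the product of their ranges,
        then $\{L(f_1,\ldots,f_k):f_i\in\mathcal F_i\}$ is Donsker
        \citep[Theorem~2.10.6]{vdvw1996}. In particular, $P_n-P_0$ is
        $O_P(n^{-1/2})$ uniformly over this class.
\end{enumerate}

\paragraph{Efficient Influence Function}
Define the signed inverse probability weight and the clever covariate by
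\begin{equation*}
  \alpha_n(a,w)\equiv\frac{1}{g_n(w)+a-1},\qquad
  H_n\equiv W_j\,\alpha_n\,\phi'(\Q_n).
\end{equation*}
Thus $\alpha_n$ equals $1/g_n$ under treatment and $-1/(1-g_n)$ under control.
Let
\begin{equation}\label{eq:eif}
  Z_n\equiv\nabla\phi(\Q_n)+\alpha_n\phi'(\Q_n)(Y-\Q_n),\qquad
  D_n\equiv\frac{W_j(Z_n-\theta_nW_j)}{s_n}.
\end{equation}
Replacing each subscript $n$ by $0$ defines $\alpha_0$, $Z_0$ and $D_0$. For
either link, $D_0$ is the function $D_j(O,P_0)$ of \citet{boileau2023a} and
$D_n$ is its estimate. Since $\E[Y-\Q_0\mid A,W]=0$, we have $P_0D_0=0$.

\paragraph{Estimators}
\emph{One-step and estimating equation estimators.} Both equal
\begin{equation*}
  \os\equiv\theta_n+P_nD_n=\frac{P_n[W_jZ_n]}{s_n}
  =\theta_n+\frac{P_n[H_n(Y-\Q_n)]}{s_n}.
\end{equation*}

\emph{Targeted maximum likelihood estimator.} Call a fit \emph{targeted} if
$P_nD_n=o_P(n^{-1/2})$. In general, a TML estimator is the plug-in estimator of
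a targeted fit. For $Y\in[0,1]$, the particular construction of
\citet{boileau2023a} tilts an initial fit along
\begin{equation}\label{eq:tilt}
  \operatorname{logit}\Q_{n,\epsilon}=\operatorname{logit}\Q_n+\epsilon H_n
\end{equation}
and chooses $\epsilon_n$ to minimize the empirical logistic loss. (They use
$H_n/s_n$, which only rescales $\epsilon$.) The loss is convex, so its
minimizers are the solutions of
\begin{equation}\label{eq:score}
  P_n[H_n(Y-\Q_{n,\epsilon})]=0.
\end{equation}
We write $\tml$ for the plug-in estimator based on $\Q_{n,\epsilon_n}$. For the
identity link, Equation~\eqref{eq:score} shows that the tilted fit is targeted.

\paragraph{Asymptotic Behavior}
The main theorem uses the following conditions.

\begin{assumption}\label{ass:cov}
  Covariate: $s_0>0$ and $|W_j|\le K$.
\end{assumption}
\begin{assumption}\label{ass:pos}
  Positivity: $\eta\le g_0\le1-\eta$ and $|H_n|\le K$.
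\end{assumption}
\begin{assumption}\label{ass:donsker}
  Donsker condition: $D_n$ belongs to a $P_0$-Donsker class and
  $\norm{D_n-D_0}=o_P(1)$.
\end{assumption}
\begin{assumption}\label{ass:rate}
  Product rate: $q_n\gamma_n=o_P(n^{-1/2})$.
\end{assumption}
\begin{assumption}\label{ass:log}
  For the log link only: $q_n=o_P(n^{-1/4})$ and $\Q_0,\Q_n\ge\eta$.
\end{assumption}

\begin{theorem}\label{thm:main}
  Under A\ref{ass:cov}--A\ref{ass:log},
  \begin{equation}\label{eq:al}
    \sqrt n\,(\os-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nD_0(O_i)+o_P(1)
    \overset{D}{\longrightarrow}N(0,P_0D_0^2).
  \end{equation}
  If the fit is targeted, the same holds for its plug-in estimator, that is, for
  the TML estimator.
\end{theorem}

This is Theorems~2 and~3 of \citet{boileau2023a}. Our A\ref{ass:cov} is their A2
and A9, A\ref{ass:donsker} is their A7, A\ref{ass:rate} is their A8, and the
rate in A\ref{ass:log} is their A10. Three bounds remain, which their proofs
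rely on without their theorems listing them.
\begin{itemize}
  \item The bound on $g_0$ is their identification assumption A4.
  \item The bound on $H_n$ follows from their A7, because they define Donsker
        classes to be bounded in supremum norm. Indeed, $D_n$ is affine in $y$
        with slope $H_n/s_n$, so $|D_n|\le M$ for all $y\in(0,1)$ forces
        $|H_n|\le2Ms_n$. Alternatively, it follows from truncating $g_n$.
  \item The lower bound in A\ref{ass:log} justifies their expansion of the
        logarithm.
\end{itemize}
Proposition~\ref{prop:sharp} below shows that the first and third bounds cannot
be omitted.

In Theorem~\ref{thm:main}, as in the original proof, the hypotheses concern the
fit from which the estimator is computed. For the TML estimator this is the
tilted fit. The next result starts from the initial fit instead.

\begin{assumption}\label{ass:init}
  Regular initial fit: $Y\in[0,1]$, $0<\Q_0,\Q_n<1$, $\eta\le g_n\le1-\eta$ and
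  $q_n=o_P(1)$. The functions $g_n$, $\Q_n(0,\cdot)$ and $\Q_n(1,\cdot)$ belong
  to a $P_0$-Donsker class. For the log link, $\Q_n\ge\eta$.
\end{assumption}

\begin{theorem}\label{thm:tml}
  Under A\ref{ass:cov}, A\ref{ass:pos} and A\ref{ass:init}, $\epsilon_n$ exists
  and is unique with probability tending to one. For the identity link,
  \begin{equation*}
    \tml-\os=O_P\bigl((q_n+n^{-1/2})(\gamma_n+n^{-1/2})\bigr).
  \end{equation*}
  For the log link, the same holds with an added term $O_P(q_n^2+n^{-1})$.
  Hence, if the initial fit also satisfies A\ref{ass:donsker}--A\ref{ass:log}
  and $\gamma_n=o_P(1)$, then Equation~\eqref{eq:al} holds for $\tml$.
\end{theorem}

On the absolute scale, $\Q_n$ may therefore converge arbitrarily slowly when
$g_0$ is known. On the relative scale, a single tilt suffices, although $H_n$
depends on $\Q_n$ and the tilted fit need not solve its own estimating equation
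exactly.

\begin{proposition}\label{prop:sharp}
  \textup{(a)} Theorem~\ref{thm:main} fails for the identity link if the bound
  on $g_0$ is weakened to $0<g_0<1$ almost surely.
  \textup{(b)} It fails for the log link if the lower bound in A\ref{ass:log} is
  weakened to $\Q_0,\Q_n>0$ almost surely.
  \textup{(c)} The last assertion of Theorem~\ref{thm:tml} fails without
  $\gamma_n=o_P(1)$. In particular, A\ref{ass:cov}--A\ref{ass:log} for the
  initial fit alone do not imply Equation~\eqref{eq:al} for $\tml$.
\end{proposition}

\section{Right-Censored Time-to-Event Outcomes}\label{sec:tte}

\subsection{Problem Setting}

Now $O=(W,A,\tilde T,\Delta)$, where $\tilde T=\min\{T,C\}$ and $\Delta=I(T>C)$
for an event time $T>0$ and a censoring time $C$. Time may be discrete or
continuous. Let $S_0(u)=P_0(T>u\mid A,W)$ and $c_0(u)=P_0(C>u\mid A,W)$. Their
estimators $S_n$ and $c_n$ are conditional survival functions, with $S_n(0)=1$.
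For a fixed horizon $t$, the parameter is
\begin{equation*}
  \theta_0\equiv\frac1{s_0}P_0\Bigl[W_j\int\nabla\phi(S_0(u))\,\mu(du)\Bigr],
\end{equation*}
and $\theta_n$ is its plug-in estimator, as in Equation~\eqref{eq:param}. For
the absolute TEM-VIP, $\phi$ is the identity and $\mu$ is Lebesgue measure on
$[0,t]$. For the relative TEM-VIP, $\phi=\log$ and $\mu$ is the unit mass at
$t$.

\subsection{Inference}

\paragraph{Efficient Influence Function}
Put $N(v)=I(\tilde T\le v,\Delta=0)$ and $d\Lambda_n(v)=-dS_n(v)/S_n(v-)$. The
residual $Y-\Q_n$ is replaced by
\begin{equation}\label{eq:resid}
  R_n(u)\equiv-S_n(u)\int_{(0,u]}
  \frac{dN(v)-I(\tilde T\ge v)\,d\Lambda_n(v)}{c_n(v-)\,S_n(v)},
\end{equation}
so that
\begin{equation*}
  Z_n\equiv\int\bigl\{\nabla\phi(S_n(u))+\alpha_n\phi'(S_n(u))R_n(u)\bigr\}\,
  \mu(du).
\end{equation*}
The leading minus sign in Equation~\eqref{eq:resid} is missing in
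\citet{boileau2023a}. It is needed for $R_n(u)$ to equal $I(T>u)-S_n(u)$ when
there is no censoring, and it agrees with \citet[Theorem~2]{westling2021}.

\paragraph{Estimators}
With this $Z_n$, define $D_n$, $D_0$, $\os=\theta_n+P_nD_n$ and targeted fits as
before. In A\ref{ass:pos}--A\ref{ass:log}, read $S_0(t)$ and $S_n(t)$ for $\Q_0$
and $\Q_n$, and set
\begin{equation*}
  H_n\equiv W_j\alpha_n\phi'(S_n(t)),\qquad
  q_n\equiv\int\norm{S_n(u)-S_0(u)}\,\mu(du).
\end{equation*}
The original product rate is stated for each $u$ separately. On a finite time
grid it implies A\ref{ass:rate}; in continuous time we require the integrated
form.

\paragraph{Asymptotic Behavior}
Censoring adds a single term to the bias:
\begin{equation*}
  \beta_n\equiv P_0\Bigl[H_n\int B_n(u)\,\mu(du)\Bigr],\qquad
  B_n(u)\equiv S_n(u)\int_{(0,u]}\Bigl(\frac{c_0(v-)}{c_n(v-)}-1\Bigr)\,
  d\Bigl(\frac{S_0}{S_n}\Bigr)(v).
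\end{equation*}
The quantity $B_n$ appears in \citet{westling2021}. We obtain it from the
product rule, through a Stieltjes representation of the kind used by
\citet{ying2023}.

\begin{assumption}\label{ass:cens}
  Censoring: $T\perp C\mid A,W$; $c_0(t-),c_n(t-)\ge\eta$; and
  $S_0(t),S_n(t)>0$.
\end{assumption}

\begin{theorem}\label{thm:tte}
  Under A\ref{ass:cov}--A\ref{ass:log} and A\ref{ass:cens},
  \begin{equation*}
    \os-\theta_0=P_nD_0+\beta_n/s_0+o_P(n^{-1/2}),
  \end{equation*}
  and likewise for the plug-in estimator if the fit is targeted. Thus
  Equation~\eqref{eq:al} holds if and only if $\beta_n=o_P(n^{-1/2})$. If
  $S_0,S_n,c_0,c_n$ are step functions on a fixed finite time grid, a sufficient
  condition is
  \begin{equation}\label{eq:cross}
    \max_{u\le t}\norm{c_n(u)-c_0(u)}\;\max_{u\le t}\norm{S_n(u)-S_0(u)}
    =o_P(n^{-1/2}).
  \end{equation}
\end{theorem}

Theorems~5 and~6 of \citet{boileau2023a} do not assume
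Equation~\eqref{eq:cross}. They ask that $c_n$ converge at rate $o_P(n^{-1/4})$.
Theorem~6 asks the same of $S_n$, but only at time $t$. The following example
satisfies all their hypotheses, so both statements are false as written, even
with the sign restored.

\begin{proposition}\label{prop:tte}
  There are a discrete-time randomized trial with $P_0W_j=0$ and a fit
  satisfying A\ref{ass:cov}--A\ref{ass:log} and A\ref{ass:cens}, with $g_n=g_0$,
  $S_n(t)=S_0(t)$ and $|c_n-c_0|\le n^{-1/3}$, for which $\sqrt n\,\beta_n$ is a
  nonzero constant on both scales.
\end{proposition}

On a finite grid the repair is small: Equation~\eqref{eq:cross} holds once the
$o_P(n^{-1/4})$ rate is also required of $S_n(u)$ for every $u\le t$.

\section{Discussion}\label{sec:discussion}

Asymptotic linearity of the TEM-VIP estimators follows from the weighting
inequality~\eqref{eq:weight} and the identity~\eqref{eq:subtract}. The argument
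does not separate the treatment arms or the two scales, and it does not need a
preliminary proof that the plug-in estimator is consistent. A second use of the
inequality replaces the analysis of the tilted fit and gives an explicit order
for the gap between the TML and one-step estimators.

Three limits should be noted. We prove asymptotic linearity with influence
function $D_0$, and do not rederive the separate fact that $D_0$ is efficient.
For censored outcomes, Theorem~\ref{thm:tte} covers any targeted fit meeting its
hypotheses, but we do not show that a particular iterative hazard update
produces one. Finally, in continuous time we give no rate condition for
$\beta_n$ to be negligible, although it vanishes when $c_n=c_0$.
\citet{ying2023} discusses the difficulty of bounding such terms.

\section*{Appendix}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We work on the event, of probability tending to one, on which $s_n>0$ and the
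assumed conditions on the estimated functions hold.

\subsection*{Theorem~\ref{thm:main}}
\begin{proof}
  For any $f(a,w)$ we have $\E[\alpha_0f\mid W]=\nabla f$. Also
  $1/\alpha_0-1/\alpha_n=g_0-g_n$ and $|\alpha_0|\le1/\eta$. So, whenever
  $W_j\alpha_nf\in L_2(P_0)$, the Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:weight}
    \bigl|P_0[W_j(\alpha_nf-\nabla f)]\bigr|
    =\bigl|P_0[W_j\alpha_nf\cdot\alpha_0(g_0-g_n)]\bigr|
    \le\eta^{-1}\norm{W_j\alpha_nf}\,\gamma_n.
  \end{equation}
  Take $f=\phi'(\Q_n)(\Q_0-\Q_n)$, for which $\norm{W_j\alpha_nf}\le Kq_n$, and
  let $r=\phi(\Q_0)-\phi(\Q_n)-f$. Conditioning on $(A,W)$ gives
  \begin{equation}\label{eq:bias}
    b_n\equiv P_0[W_jZ_n]-s_0\theta_0
    =P_0[W_j(\alpha_nf-\nabla f)]-P_0[W_j\alpha_0r].
  \end{equation}
  The first term is $O(q_n\gamma_n)$ by Equation~\eqref{eq:weight}. The second
  is zero for the identity link. For the log link it is $O(q_n^2)$, since
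  $|r|\le(\Q_n-\Q_0)^2/(2\eta^2)$. Hence $b_n=o_P(n^{-1/2})$.

  By the definition of $D_n$, we have $P_nD_n=\os-\theta_n$ and
  $(s_n/s_0)P_0D_n=\theta_0+b_n/s_0-\theta_n$. Subtracting eliminates
  $\theta_n$:
  \begin{equation}\label{eq:subtract}
    \os-\theta_0-\frac{b_n}{s_0}
    =(P_n-P_0)D_n+\Bigl(1-\frac{s_n}{s_0}\Bigr)P_0D_n
    =P_nD_0+o_P(n^{-1/2}).
  \end{equation}
  The last step uses only A\ref{ass:cov}, A\ref{ass:donsker} and $P_0D_0=0$:
  (F1) applies to the first term, while $1-s_n/s_0=O_P(n^{-1/2})$ and
  $|P_0D_n|\le\norm{D_n-D_0}=o_P(1)$. The central limit theorem now yields
  Equation~\eqref{eq:al}. For a targeted fit,
  $\theta_n=\os-P_nD_n=\os+o_P(n^{-1/2})$.
\end{proof}

\subsection*{Theorem~\ref{thm:tml}}
\begin{proof}
  By Equation~\eqref{eq:tilt}, $\Q_{n,\epsilon}-\Q_n=\epsilon k_\epsilon$, where
  \begin{equation*}
    k_\epsilon\equiv H_n\Phi(\Q_n,\epsilon H_n),\qquad
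    \Phi(x,z)\equiv\frac{e^z-1}{z}\cdot\frac{x(1-x)}{1-x+xe^z}
    \ge e^{-|z|}x(1-x).
  \end{equation*}
  With $(e^z-1)/z$ read as $1$ at $z=0$, $\Phi$ is smooth on
  $[0,1]\times\mathbb R$. For $|\epsilon|\le1$, put
  \begin{equation*}
    v_n\equiv P_n[H_n(Y-\Q_n)],\qquad
    m(\epsilon)\equiv P_n[H_nk_\epsilon],\qquad
    \tilde m(\epsilon)\equiv P_n[W_j\nabla\{\phi'(\Q_n)k_\epsilon\}].
  \end{equation*}
  Each function averaged here or in the next display is a Lipschitz function of
  $(W_j,A,Y,g_n,\Q_n(0,W),\Q_n(1,W),\epsilon)$ on a compact set. By (F2),
  replacing $P_n$ by $P_0$ costs $O_P(n^{-1/2})$, uniformly in $\epsilon$.
  Therefore, uniformly in $|\epsilon|\le1$,
  \begin{equation}\label{eq:three}
    \begin{gathered}
      v_n=O_P(q_n+n^{-1/2}),\qquad
      m(\epsilon)-\tilde m(\epsilon)=O_P(\gamma_n+n^{-1/2}),\\
      m(\epsilon)\ge e^{-K}P_n[W_j^2\Q_n(1-\Q_n)]
      \overset{P}{\longrightarrow}e^{-K}P_0[W_j^2\Q_0(1-\Q_0)]>0.
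    \end{gathered}
  \end{equation}
  The first bound uses $|P_0[H_n(\Q_0-\Q_n)]|\le Kq_n$. The second is
  Equation~\eqref{eq:weight} with $f=\phi'(\Q_n)k_\epsilon$. The third uses
  $|W_j|\le|H_n|\le K$ and $q_n=o_P(1)$.

  The left side of Equation~\eqref{eq:score} is continuous and strictly
  decreasing in $\epsilon$, and equals $v_n-\epsilon m(\epsilon)$ on $[-1,1]$.
  By Equation~\eqref{eq:three}, it changes sign on this interval with
  probability tending to one. Its unique root then satisfies
  $\epsilon_n=v_n/m(\epsilon_n)=O_P(q_n+n^{-1/2})$. For the identity link, the
  two corrections are exactly
  \begin{equation}\label{eq:ratio}
    s_n(\os-\theta_n)=\epsilon_nm(\epsilon_n),\qquad
    s_n(\tml-\theta_n)=\epsilon_n\tilde m(\epsilon_n).
  \end{equation}
  For the log link, Taylor's theorem adds $O(\epsilon_n^2)$ to the second
  equation, because $k_\epsilon$ is bounded and
  $\Q_{n,\epsilon}\ge\eta e^{-K}$. Subtracting the two equations and applying
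  Equation~\eqref{eq:three} gives the stated bounds. Under the additional
  hypotheses these bounds are $o_P(n^{-1/2})$, and Theorem~\ref{thm:main}
  applies to $\os$.
\end{proof}

\subsection*{Proposition~\ref{prop:sharp}}
\begin{proof}
  For (a) and (b), let $W$ be uniform on $(-1,1)$ and $Y=\Q_0=|W|/2$. Then
  $\theta_0=0$ and $D_0=0$ almost surely. For $\tau_n\to0$, put
  $I_n=I(0<W<\tau_n)$, $\Q_n(a,W)=(1+aI_n)|W|/2$ and $g_n=1/2$. Then
  $|H_n|\le4$, and
  \begin{equation*}
    Z_n=I_nW(1/2-A)\ \text{ (identity link)},\qquad
    Z_n=I_n(\log2-A)\ \text{ (log link)}.
  \end{equation*}
  Indicators of intervals form a Donsker class, and $\theta_n\to0$ and
  $s_n\to1/3$ in probability, so A\ref{ass:donsker} holds by (F2). By
  Equation~\eqref{eq:subtract}, it suffices to make $\sqrt n\,b_n$ converge to a
  nonzero limit.

  (a) Take $g_0=W^4/2$ and $\tau_n=n^{-1/6}$. Then
  $q_n=O(\tau_n^{7/2})=o(n^{-1/2})$, so A\ref{ass:rate} holds. But
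  $b_n=\tau_n^3/12-\tau_n^7/28$, so $\sqrt n\,b_n\to1/12$.

  (b) Take $g_0=1/2$ and $\tau_n=n^{-1/4}$. Then $\gamma_n=0$ and
  $q_n=O(\tau_n^{3/2})=o(n^{-1/4})$, but $\sqrt n\,b_n=(\log2-1/2)/4$.

  (c) Use the identity link and $j=1$. Let $W_1$, $W_2$, $A$ and $\xi$ be
  independent and uniform on $\{-1,1\}$, $(1/4,3/4)$, $\{0,1\}$ and
  $(-1/4,1/4)$, respectively, and let $Y=W_2+\xi I(W_1=1)$. Take
  $\Q_n=\Q_0=W_2$, with $g_n=1/2$ when $W_1=1$ and $g_n=1/4$ otherwise. Then
  $q_n=0$, $\theta_n=\theta_0=0$, $D_n=D_0$ almost surely and $P_0D_0^2>0$.
  Thus A\ref{ass:cov}--A\ref{ass:init} hold. The preceding proof gives
  $\epsilon_n=o_P(1)$ and hence
  \begin{equation*}
    \frac{\tilde m(\epsilon_n)}{m(\epsilon_n)}\overset{P}{\longrightarrow}
    \frac{P_0[\nabla\alpha_n]}{P_0[\alpha_n^2]}=\frac{14/3}{58/9}=\frac{21}{29},
  \end{equation*}
  where $\alpha_n$ does not depend on $n$ and the factor $P_0[W_2(1-W_2)]$ has
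  cancelled. By Equation~\eqref{eq:ratio}, $\tml=(21/29)P_nD_0+o_P(n^{-1/2})$.
\end{proof}

\subsection*{Theorem~\ref{thm:tte}}
\begin{proof}
  Let $U(v)=I(T>v)/S_n(v)$. Since $d(1/S_n)=d\Lambda_n/S_n$, the product rule
  gives $S_n(v)\,dU(v)=I(T\ge v)\,d\Lambda_n(v)-dI(T\le v)$. Multiplying by
  $I(C\ge v)$ turns the right side into $I(\tilde T\ge v)\,d\Lambda_n(v)-dN(v)$,
  so
  \begin{equation*}
    R_n(u)=S_n(u)\int_{(0,u]}\frac{I(C\ge v)}{c_n(v-)}\,dU(v).
  \end{equation*}
  Given $(A,W)$, the integrand depends only on $C$, the integrator depends only
  on $T$, and the two are independent. The integrand is at most $1/\eta$ and the
  variation of $U$ on $[0,u]$ is at most $2/S_n(u)$. By Fubini's theorem, each
  may be replaced by its conditional mean:
  \begin{equation*}
    \E[R_n(u)\mid A,W]
    =S_n(u)\int_{(0,u]}\frac{c_0(v-)}{c_n(v-)}\,d\Bigl(\frac{S_0}{S_n}\Bigr)(v)
    =S_0(u)-S_n(u)+B_n(u).
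  \end{equation*}
  At the true nuisance parameters this is zero, so $P_0D_0=0$ and
  Equation~\eqref{eq:subtract} holds unchanged. Apart from $B_n(u)$, the
  conditional mean is that of an uncensored residual. The calculation in
  Equation~\eqref{eq:bias}, with $S_0(u),S_n(u)$ for $\Q_0,\Q_n$ and integrated
  against $\mu$, therefore gives $b_n-\beta_n=O(q_n\gamma_n)$, plus $O(q_n^2)$
  for the log link. This proves the expansion. Targeted fits are handled as in
  Theorem~\ref{thm:main}.

  On a finite grid, write $S_0/S_n=1+(S_0-S_n)/S_n$ and use
  $S_n(u)\le S_n(v)\le S_n(v-)$ for $v\le u$. Summing over grid points,
  \begin{equation*}
    |B_n(u)|\le\eta^{-1}\sum_{0<v\le t}|c_n-c_0|(v-)\,
    \bigl\{|S_n-S_0|(v)+|S_n-S_0|(v-)\bigr\}.
  \end{equation*}
  Since $|H_n|\le K$, the Cauchy--Schwarz inequality and
  Equation~\eqref{eq:cross} give $\beta_n=o_P(n^{-1/2})$.
\end{proof}

\subsection*{Proposition~\ref{prop:tte}}
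\begin{proof}
  Let $W$, $A$, $T$ and $C$ be independent and uniform on $\{-1,1\}$, $\{0,1\}$,
  $\{1,2,4\}$ and $\{1,4\}$, respectively, and let $t=3$. Let the fit equal the
  truth, except that on $\{A=W=1\}$
  \begin{equation*}
    S_n=\frac{S_0}{1+n^{-1/6}}\ \text{ on }[1,2),\qquad
    c_n=\frac{c_0}{1+n^{-1/3}}\ \text{ on }[1,4).
  \end{equation*}
  Both are survival functions. The sample space is finite and $D_n\to D_0$
  pointwise in probability, which gives A\ref{ass:donsker}. The other conditions
  are immediate. Only the jump at $v=2$ contributes to $B_n$. So
  $B_n(u)=-n^{-1/2}/3$ when $A=W=1$ and $u\in[2,3]$, and $B_n(u)=0$ otherwise.
  The event $\{A=W=1\}$ has probability $1/4$, and on it $H_n$ equals $2$ on the
  absolute scale and $6$ on the relative scale. Hence $\sqrt n\,\beta_n$ equals
  $-1/6$ and $-1/2$, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balkus et~al.(2026)]{balkus2026}
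S.~V. Balkus, C.~Testa and N.~S. Hejazi.
A Riesz representer perspective on targeted learning.
arXiv:2604.21721, 2026.

\bibitem[Boileau et~al.(2023a)]{boileau2023a}
P.~Boileau, N.~Leng, N.~S. Hejazi, M.~van der Laan and S.~Dudoit.
A nonparametric framework for treatment effect modifier discovery in high
dimensions. arXiv:2304.05323, 2023a. Journal version: \emph{Journal of the Royal
  Statistical Society, Series B}, doi:10.1093/jrsssb/qkae084.

\bibitem[Boileau et~al.(2023b)]{boileau2023b}
P.~Boileau, N.~T. Qi, M.~J. van der Laan, S.~Dudoit and N.~Leng.
A flexible approach for predictive biomarker discovery.
\emph{Biostatistics}, 24(4):1085--1105, 2023b.

\bibitem[Chernozhukov et~al.(2022)]{chernozhukov2022}
V.~Chernozhukov, W.~K. Newey and R.~Singh.
Automatic debiased machine learning of causal and structural effects.
\emph{Econometrica}, 90(3):967--1027, 2022.

\bibitem[Gruber and van der Laan(2010)]{gruber2010}
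S.~Gruber and M.~J. van der Laan.
A targeted maximum likelihood estimator of a causal effect on a bounded
continuous outcome. \emph{International Journal of Biostatistics}, 6(1), 2010.

\bibitem[Karim(2026)]{karim2026}
M.~E. Karim.
Three routes to one answer: reconciling AIPW, TMLE, and double machine learning
for applied researchers. arXiv:2609.26142, 2026.

\bibitem[Kennedy(2023)]{kennedy2023}
E.~H. Kennedy.
Towards optimal doubly robust estimation of heterogeneous causal effects.
\emph{Electronic Journal of Statistics}, 17(2):3008--3049, 2023.

\bibitem[Liu et~al.(2026)]{liu2026}
Y.~Liu, P.~Lopatto and I.~Malenica.
One-step TMLE for weighted average treatment effects.
arXiv:2604.00198, 2026.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always
observed. \emph{Journal of the American Statistical Association},
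89(427):846--866, 1994.

\bibitem[Semenova and Chernozhukov(2021)]{semenova2021}
V.~Semenova and V.~Chernozhukov.
Debiased machine learning of conditional average treatment effects and other
causal functions. \emph{Econometrics Journal}, 24(2):264--289, 2021.

\bibitem[van der Laan(2017)]{vdl2017}
M.~J. van der Laan.
Finite sample inference for targeted learning. arXiv:1708.09502, 2017.

\bibitem[van der Laan and Rubin(2006)]{vdl2006}
M.~J. van der Laan and D.~Rubin.
Targeted maximum likelihood learning.
\emph{International Journal of Biostatistics}, 2(1), 2006.

\bibitem[van der Vaart(1998)]{vdv1998}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van der Vaart and Wellner(1996)]{vdvw1996}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Westling et~al.(2021)]{westling2021}
T.~Westling, A.~Luedtke, P.~Gilbert and M.~Carone.
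Inference for treatment-specific survival curves using machine learning.
arXiv:2106.06602, 2021.

\bibitem[Ying(2023)]{ying2023}
A.~Ying.
Asymptotic theory for doubly robust estimators with continuous-time nuisance
parameters. arXiv:2302.06739, 2023.

\end{thebibliography}

\end{document}
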